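\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{The bipartite unconstrained 0-1 quadratic programming problem: faster algorithms and tight exponents for fixed rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bipartite unconstrained 0-1 quadratic programming problem (BQP01) asks for binary vectors maximizing $x^TQy+cx+dy$, where $Q$ is an $m\times n$ matrix and $m\le n$. For $Q$ of fixed rank $p$, Punnen, Sripratak and Karapetyan gave an $O(m^{p+1}n)$ algorithm, and zonotope enumeration gives $O(m^pn)$. We give a deterministic algorithm with running time $O(((m^pn)^{p/(p+1)}+n)\log m)$. For $m=n$ this is $O(n^p\log n)$, and the exponent $p$ cannot be lowered unless CNF formulas of unbounded width can be solved exponentially faster than by exhaustive search. For $n\ge m^{p^2}$ it is $O(n\log m)$, which is unconditionally optimal for algebraic computation trees. In particular, the rank one problem has complexity $\Theta(n\log m)$. We also obtain an $O((m^{4/3}n^{2/3}+n)\log m)$ algorithm for additively decomposable matrices, and an $O(n^{p-1}\log n)$ algorithm for the cut norm of a matrix of rank $p\ge2$.
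\end{abstract}

\section{Introduction}

Given an $m\times n$ matrix $Q=(q_{ij})$, row vectors $c\in R^m$ and $d\in R^n$, and a constant $c_0$, the {\it bipartite unconstrained 0-1 quadratic programming problem} (BQP01) is
\begin{align*}
&\mbox{Maximize } f(x,y)=x^TQy+cx+dy+c_0\\
&\mbox{Subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
Throughout, $2\le m\le n$. Maximum weight bicliques, rank one binary approximations and the cut norm can all be computed through this model, and it is MAX SNP hard~\cite{alon,psk}.

Punnen, Sripratak and Karapetyan~\cite{psk} proved that BQP01 is solvable in $O(\binom mp2^pmnp)$ time when $Q$ has rank $p$ and is given in factored form. For fixed $p$ this is $O(m^{p+1}n)$. They also obtained $O(n\log n)$ for rank one, and $O(mn\log n)$ when each $q_{ij}$ is the sum of a row term and a column term.

Their algorithm lists $O(m^p)$ candidates for $x$ and finds the best $y$ for each. Such candidates can also be read off a hyperplane arrangement or a zonotope, as in the algorithms for convex quadratic maximization of fixed rank~\cite{all,fer}. Related methods handle box-constrained quadratic programs~\cite{hcr} and problems with several blocks of variables~\cite{dp}. With two blocks, the algorithm of Del Pia~\cite{dp} builds one arrangement and solves a linear problem for each cell. This approach can be implemented in $O(m^pn)$ time, which is the best previous bound we know of. It cannot do better as long as every candidate is tested against every column of $Q$.

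On the negative side, zonotope containment~\cite{fghs} and Euclidean norm maximization over zonotopes~\cite{das,dj} are W[1]-hard in the dimension. The latter is the case $Q=AA^T$, $c=d=0$ of BQP01. These results do not determine the exponent for any particular rank.

We show that for every fixed $p\ge1$, BQP01 can be solved in time
\begin{equation}\label{main}
O\Big(\big((m^pn)^{p/(p+1)}+n\big)\log m\Big).
\end{equation}
This is always $O(m^{p-1}n\log m)$. It therefore saves a factor of order at least $m^2/\log m$ over~\cite{psk}, and at least $m/\log m$ over zonotope enumeration. We also show that the bound is tight at both ends of the range of $n$. For $m=n$ it is $O(n^p\log n)$, and an $O(n^{p-\epsilon})$ algorithm would refute the strong exponential time hypothesis for formulas of unbounded width. For $n\ge m^{p^2}$ it is $O(n\log m)$, and we prove a matching lower bound without any hypothesis. The exponent drops to $p-1$ when $c$ and $d$ lie in the column and row spaces of $Q$.

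The algorithm represents each candidate by $p+1$ numbers and evaluates all candidates together by geometric range searching. The tools for this are due to Chazelle~\cite{cha}; see also~\cite{mat,cz}. What is new is their application to BQP01, the resulting bounds, and the reductions showing tightness. Running times count arithmetic operations and comparisons on real numbers, as in~\cite{psk}, and hidden constants depend on $p$.

\section{Equivalent formulations}

We assume that $Q$ is given as a product $AB$, where $A$ is $m\times p$ and $B$ is $p\times n$. If it is given entry by entry, Gaussian elimination finds such a factorization in $O(mn)$ additional time. Let $a_i\in R^p$ be row $i$ of $A$ and $b_j\in R^p$ be column $j$ of $B$, and put
\[
\lambda(x)=\sum_{i=1}^m x_ia_i,\qquad \mu(y)=\sum_{j=1}^n y_jb_j .
\]
Then $f(x,y)=\lambda(x)\cdot\mu(y)+cx+dy+c_0$. Write $t^+=\max\{t,0\}$ and define two functions on $R^p$:
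\begin{align}
g_1(\mu)&=\sum_{i=1}^m(a_i\cdot\mu+c_i)^+=\max_{x\in\{0,1\}^m}\{\lambda(x)\cdot\mu+cx\},\label{g1}\\
g_2(\lambda)&=\sum_{j=1}^n(b_j\cdot\lambda+d_j)^+=\max_{y\in\{0,1\}^n}\{\lambda\cdot\mu(y)+dy\}.\label{g2}
\end{align}
Call $X\subseteq\{0,1\}^m$ a {\it candidate set} if, for every $\mu\in R^p$, some $x\in X$ attains the maximum in (\ref{g1}). The next lemma is the principle behind the algorithms of~\cite{psk,dp}.

\begin{lemma}\label{cand}
For any candidate set $X$, the optimal value of BQP01 is
\[
\max_{x\in X}\{cx+g_2(\lambda(x))\}+c_0 .
\]
\end{lemma}
\begin{proof}
By (\ref{g2}), $cx+g_2(\lambda(x))+c_0=\max_yf(x,y)$. Let $(x^*,y^*)$ be optimal, and let $x\in X$ attain the maximum in (\ref{g1}) at $\mu(y^*)$. Then $f(x,y^*)\ge f(x^*,y^*)$.
\end{proof}

Two elementary transformations will be used in Section~\ref{secadd}.

\begin{remark}\label{split}
The optimal value is unchanged if $y_j$ is \emph{split} into $D$ variables, each carrying $1/D$ times column $j$ of $Q$ and the cost $d_j/D$. Indeed, for fixed $x$ the best total contribution of the copies equals that of $y_j$. The optimal value is also unchanged if $y_j$ is \emph{complemented}, that is, replaced by $1-y_j$. This negates column $j$ and otherwise alters only linear and constant terms. The same statements hold for $x_i$.
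\end{remark}

\section{Polynomially solvable cases}

\subsection{Fixed rank cost matrix}

Both $g_1$ and $g_2$ are sums of positive parts of affine functions. We need to list the linear pieces of the first and to evaluate the second at many points. Both tasks rest on Chazelle's hierarchical cuttings. We say that a hyperplane {\it crosses} a polyhedron if it meets its interior.

\begin{lemma}[Chazelle~\cite{cha}; see also {\cite[Lemmas 2.1 and 2.2]{cz}}]\label{cut}
Fix $p\ge 1$. Given a set $H$ of $s$ hyperplanes in $R^p$ and a number $r\in[1,s]$, a rooted tree with the following properties can be built deterministically in $O(sr^{p-1}\log 2r)$ time.
\begin{enumerate}
\item The nodes are closed, full-dimensional, possibly unbounded simplices. The root is $R^p$, and each internal node is the union of its $O(1)$ children.
\item There are $O(r^p)$ nodes, and the depth is $O(\log 2r)$.
\item Each node $\Delta$ stores the list $H_\Delta$ of hyperplanes of $H$ that cross it. The total length of the lists is $O(sr^{p-1}\log 2r)$, and $|H_\Delta|\le s/r$ at every leaf.
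\end{enumerate}
\end{lemma}

The factor $\log 2r$ in the time and the list length is needed only for $p=1$, where the tree is obtained by repeated splitting at medians.

In the next two lemmas, $\ell_1,\dots,\ell_s$ are arbitrary affine functions on $R^p$ and $g=\sum_{i=1}^s\ell_i^+$.

\begin{lemma}\label{pieces}
In $O(s^p\log 2s)$ time one can compute $O(s^p)$ closed convex regions covering $R^p$ and, for each region $\Omega$, an interior point $\mu_\Omega$ and the coefficients of the affine function
\[
g_\Omega=\sum_{i:\ \ell_i(\mu_\Omega)>0}\ell_i ,
\]
such that $g=g_\Omega$ on $\Omega$. After this, $g$ can be evaluated at any point in $O(\log 2s)$ time.
\end{lemma}
\begin{proof}
By normalizing and sorting, group the nonconstant $\ell_i$ into classes with the same zero set. Let $H$ be the set of these hyperplanes. If $H$ is empty, the single region $R^p$ suffices. Otherwise, for each side of each hyperplane, compute the sum of the members of its class that are positive on that side. Call this affine function the contribution of the class on that side. It equals the sum of the positive parts of the members on the whole closed halfspace.

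Apply Lemma~\ref{cut} with $r=|H|$. For a node $\Delta$, let $g_\Delta$ be the sum of the positive constant functions $\ell_i$ and of the contributions on $\Delta$ of all classes outside $H_\Delta$. If $\Delta'$ is a child of $\Delta$, then $g_{\Delta'}$ is obtained from $g_\Delta$ by adding the contributions of the classes in $H_\Delta\setminus H_{\Delta'}$. The relevant side of each class is found by testing one interior point of $\Delta'$. This takes $O(|H_\Delta|+1)$ time per child, and $O(s^p\log 2s)$ time in total.

A leaf is crossed by at most one hyperplane. An uncrossed leaf is taken as a region. A crossed leaf is cut into two regions, and the contribution of the remaining class is added on each. No hyperplane crosses a region $\Omega$, so the function computed for it is $g_\Omega$, and it agrees with $g$ on $\Omega$. A region containing a given point is found by descending the tree.
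\end{proof}

The following lemma adapts the standard primal--dual method for offline range counting~\cite{cha}, \cite[Section 2]{cz} to sums of positive parts. Since $t^+$ is continuous, points lying on the hyperplanes need no special treatment.

\begin{lemma}\label{batch}
The values of $g$ at $N$ given points of $R^p$ can be computed in time
\[
O\Big(\big((Ns)^{p/(p+1)}+N+s\big)\log 2N\Big).
\]
\end{lemma}
\begin{proof}
{\it Case 1: $s^p\le N$.} Lemma~\ref{pieces} gives the bound $O(N\log 2N)$.

\medskip
{\it Case 2: $N<s^p$ and $s\le N^p$.} These inequalities force $p\ge2$. Put
\[
r=(s^p/N)^{1/(p^2-1)},\qquad t=\lceil s/r^p\rceil .
\]
Then $1\le r\le N$ and $(s/r^p)^p=N/r\ge1$. Hence
\begin{equation}\label{par}
t^p\le 2^pN/r,\qquad s/t\le r^p,\qquad Nr^{p-1}=(Ns)^{p/(p+1)} .
\end{equation}
Remove repeated points by sorting. For a point $\lambda$ write $\hat\lambda=(\lambda,1)$, so that $\ell_j(\lambda)=z_j\cdot\hat\lambda$ for some $z_j\in R^{p+1}$. Discard the indices with $z_j=0$. Divide the others into $2(p+1)$ groups according to the position and sign of the first nonzero coordinate of $z_j$. It suffices to treat one group $J$, say with position $\alpha$ and sign $\sigma$. For $j\in J$, a positive multiple $z_j'$ of $z_j$ lies in
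\[
E=\{z\in R^{p+1}:z_\alpha=\sigma\},
\]
which we identify with $R^p$.

Each given point $\lambda$ defines an affine function $z\mapsto z\cdot\hat\lambda$ on $E$. If this function is nonconstant, its zero set is a hyperplane of $E$. Distinct points give distinct hyperplanes, because $E$ spans $R^{p+1}$ and the last coordinate of $\hat\lambda$ is $1$. Apply Lemma~\ref{cut} to these hyperplanes with parameter $r$. If there are fewer than $r$ of them, use their number instead, and if there are none, use the root alone. We say that $\lambda$ crosses a node if its hyperplane does. Every leaf is crossed by at most $N/r$ points.

Send each $z_j'$ down the tree to one leaf containing it. Let $J_\Delta$ be the set of indices that pass through $\Delta$, and compute $Z_\Delta=\sum_{j\in J_\Delta}z_j$ along the way. This takes $O(s\log 2r)$ time. If $\lambda$ does not cross $\Delta$, the numbers $z_j\cdot\hat\lambda$ with $j\in J_\Delta$ are all nonnegative or all nonpositive. Consequently
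\begin{equation}\label{agg}
\sum_{j\in J_\Delta}\ell_j(\lambda)^+=(Z_\Delta\cdot\hat\lambda)^+ .
\end{equation}

For a given $\lambda$, the set $J$ is partitioned by the sets $J_\Delta$, where $\Delta$ runs over the highest nodes not crossed by $\lambda$ and the leaves crossed by $\lambda$. A node of the first kind is the root or a child of a crossed node. By (\ref{agg}), these nodes can be handled for all points in time
\[
O\Big(N+\sum_\Delta|H_\Delta|\Big)=O(Nr^{p-1}\log 2r).
\]

To handle the crossed leaves, cut $J_\Delta$ at every leaf into blocks of at most $t$ indices. The total number of blocks is $O(r^p+s/t)=O(r^p)$. For each block, apply Lemma~\ref{pieces} to its functions $\ell_j$, and evaluate the sum of their positive parts at the at most $N/r$ points crossing the leaf. By (\ref{par}), the time for all blocks is
\[
O\big(r^p(t^p+N/r)\log 2t\big)=O\big((Ns)^{p/(p+1)}\log 2N\big).
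\]
The construction of the tree obeys the same bound.

\medskip
{\it Case 3: $s>N^p$.} Divide the functions into $O(s/N^p)$ blocks of size at most $N^p$. By Cases 1 and 2, each block takes $O(N^p\log 2N)$ time. Adding the results gives the values of $g$ in $O(s\log 2N)$ time.
\end{proof}

Apply Lemma~\ref{pieces} to the functions $\ell_i(\mu)=a_i\cdot\mu+c_i$. For a region $\Omega$, define $x^\Omega\in\{0,1\}^m$ by setting $x^\Omega_i=1$ exactly when $\ell_i(\mu_\Omega)>0$. Then
\[
g_\Omega(\mu)=\lambda(x^\Omega)\cdot\mu+cx^\Omega .
\]
Since $g_1=g_\Omega$ on $\Omega$ and the regions cover $R^p$, the vectors $x^\Omega$ form a candidate set. Moreover, $\lambda(x^\Omega)$ and $cx^\Omega$ are the coefficients of $g_\Omega$, so they are available without writing down $x^\Omega$. This leads to the following algorithm.

\medskip
\noindent\begin{tabular}{lp{13.5cm}}
\textbf{Step 1:} & Apply Lemma~\ref{pieces} to $g_1$, obtaining $\lambda(x^\Omega)$ and $cx^\Omega$ for every region $\Omega$.\\
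\textbf{Step 2:} & Evaluate $g_2$ at all the points $\lambda(x^\Omega)$ using Lemma~\ref{batch}.\\
\textbf{Step 3:} & Select a region $\Omega$ that maximizes $cx^\Omega+g_2(\lambda(x^\Omega))$.\\
\textbf{Step 4:} & Construct $x=x^\Omega$ from $\mu_\Omega$. Set $y_j=1$ exactly when $b_j\cdot\lambda(x)+d_j>0$, and return $(x,y)$.
\end{tabular}
\medskip

The output is optimal by Lemma~\ref{cand}. Steps 1 and 3 take $O(m^p\log m)$ time, and Step 4 takes $O(n)$ time. Step 2 uses $N=O(m^p)$ and $s=n$. Finally, $m\le n$ implies $m^p\le(m^pn)^{p/(p+1)}$. We have proved our main result.

\begin{theorem}\label{thmain}
For every fixed $p\ge1$, BQP01 with a cost matrix of rank at most $p$, given in factored form, can be solved deterministically in time
\[
O\Big(\big((m^pn)^{p/(p+1)}+n\big)\log m\Big).
\]
In particular, the time is always $O(n^p\log n)$, and it is $O(n\log m)$ when $n\ge m^{p^2}$.
\end{theorem}

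No assumption is made on $c$ and $d$ in Theorem~\ref{thmain}. When they lie in the spaces spanned by $Q$, one dimension can be saved.

\begin{theorem}\label{thhom}
Let $p\ge2$ be fixed and let $Q$ have rank at most $p$, given in factored form. If $c^T$ lies in the column space of $Q$ and $d$ lies in its row space, then BQP01 can be solved in $O(((m^{p-1}n)^{(p-1)/p}+n)\log m)$ time.
\end{theorem}
\begin{proof}
In $O(n)$ time, find $\mu_0,\lambda_0\in R^p$ with $c_i=a_i\cdot\mu_0$ and $d_j=b_j\cdot\lambda_0$ for all $i$ and $j$. Then
\[
\lambda(x)\cdot\mu+cx=\lambda(x)\cdot(\mu+\mu_0),\qquad
g_2(\lambda)=\sum_j\big(b_j\cdot(\lambda+\lambda_0)\big)^+ .
\]
Every nonzero $z\in R^p$ is a positive multiple of a point on one of the $2p$ hyperplanes $z_\alpha=\pm1$. On each of these hyperplanes, apply Lemma~\ref{pieces} in dimension $p-1$ to the functions $z\mapsto a_i\cdot z$. The vector $x^\Omega$ of a region maximizes $\lambda(x)\cdot z$ for all $z\in\Omega$ and their positive multiples, and every $x$ is a maximizer at $z=0$. We thus obtain a candidate set of size $O(m^{p-1})$. The coefficients of $g_\Omega$ give $\lambda(x^\Omega)$, and $cx^\Omega=\lambda(x^\Omega)\cdot\mu_0$.

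The function $z\mapsto\sum_j(b_j\cdot z)^+$ is positively homogeneous. To evaluate it at the points $\lambda(x^\Omega)+\lambda_0$, scale each nonzero point onto one of the same $2p$ hyperplanes and apply Lemma~\ref{batch} in dimension $p-1$. Steps 3 and 4 complete the algorithm.
\end{proof}

Theorem~\ref{thhom} covers $c=d=0$, and hence the cut norm $\max_{x,y}|x^TQy|$. It also covers the maximization of $x^TQy$ over $\pm1$ vectors, since the change to 0-1 variables produces linear terms in the required spaces. Both problems are therefore solvable in $O(n^{p-1}\log n)$ time.

\subsection{Rank one cost matrix}

For $p=1$, Theorem~\ref{thmain} replaces the $O(n\log n)$ bound of~\cite{psk} by $O(n\log m)$. We now show that this cannot be improved. We use Ben-Or's theorem~\cite{bo}: there are absolute constants $C_1,C_2>0$ such that an algebraic computation tree deciding membership in a subset of $R^n$ with $\kappa$ connected components has depth at least $C_1\log\kappa-C_2n$.

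\begin{theorem}\label{thone}
An algebraic computation tree that decides whether the optimal value of an $m\times n$ instance of BQP01 is positive has depth $\Omega(n\log m)$, even if $Q$ is fixed to be the all-one matrix. Hence Theorem~\ref{thmain} is optimal in this model for $p=1$, and for every fixed $p$ when $n\ge m^{p^2}$.
\end{theorem}
\begin{proof}
Let $\tau_j=j\bmod m$ for $j=1,\dots,n$, and let $G(\lambda)=\sum_j(\lambda-\tau_j)^+$. For $t\in R^n$, consider the instance
\[
q_{ij}=1,\qquad c_i=G(i-1)-G(i),\qquad d_j=-t_j,\qquad c_0=0 .
\]
The $c_i$ are nonincreasing and $G(0)=0$. So the largest value of $cx$ subject to $\sum_ix_i=\lambda$ is $-G(\lambda)$. The optimal value is therefore
\[
\max_{\lambda\in\{0,\dots,m\}}\{g_2(\lambda)-G(\lambda)\},\qquad\mbox{where } g_2(\lambda)=\sum_j(\lambda-t_j)^+ .
\]
With $O(n)$ further operations, the tree decides membership in the set $Y$ of all $t\in[0,m]^n$ for which the optimal value is nonpositive and
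\begin{equation}\label{sq}
\sum_j(m-t_j)^2=\sum_j(m-\tau_j)^2 .
\end{equation}

Every rearrangement of $\tau$ belongs to $Y$. Conversely, let $t\in Y$. The function $g_2$ is convex and $G$ is linear between consecutive integers, so $g_2\le G$ on all of $[0,m]$. Equation (\ref{sq}) says that the two functions have the same integral over $[0,m]$. Hence they coincide there. Comparing right derivatives gives
\[
|\{j:t_j\le\lambda\}|=|\{j:\tau_j\le\lambda\}|\qquad(0\le\lambda<m),
\]
so $t$ is a rearrangement of $\tau$.

Each value occurs in $\tau$ at most $2n/m$ times. Thus $Y$ is a finite set with at least $n!/(2n/m)^n\ge(m/2e)^n$ points. Ben-Or's theorem gives the result when $m$ exceeds a suitable constant. For smaller $m$, note that the optimal value is $0$ at $t=\tau$ and becomes positive if any single $t_j$ is decreased. The tree must therefore read all the $t_j$ on this input.
\end{proof}

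\subsection{The exponent for higher rank}\label{seclb}

We use the following form of the strong exponential time hypothesis.

\medskip
\noindent\textbf{CNF-SETH.} {\it There is no $\delta>0$ such that, for every fixed $k$, satisfiability of CNF formulas with $\nu$ variables and at most $\nu^k$ clauses can be decided in $O(2^{(1-\delta)\nu})$ time.}
\medskip

Clauses may have any width here. The recently reported subexponential algorithms for formulas of fixed width do not cover this setting; see~\cite{after}. The reduction below works for both bit operations and arithmetic operations, and the hypothesis is to be read in the same model as the assumed algorithm.

The first lemma shows that rank $p$ suffices to maximize a sum of arbitrary functions of small linear forms over a $p$-dimensional grid.

\begin{lemma}\label{ridge}
Let $P,h,W$ be positive integers and let $V=\{-h,\dots,h\}^p\setminus\{0\}$. For $v\in V$, let $\psi_v$ be an integer-valued function on the integers with $|\psi_v|\le W$. There is an instance of BQP01 of rank at most $p$ whose optimal value is
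\[
\max_{\lambda\in\{0,\dots,P\}^p}\ \sum_{v\in V}\psi_v(v\cdot\lambda).
\]
It has $m=pP$, $n\le 2phP|V|$, and integer data of $O(\log(2PhW))$ bits. It can be constructed with $O(n)$ arithmetic operations and evaluations of the $\psi_v$.
\end{lemma}
\begin{proof}
Put $S=phP$ and $\theta_v(s)=2Ws^2+\psi_v(s)$. The second differences
\[
\omega_{v,s}=\theta_v(s+1)-2\theta_v(s)+\theta_v(s-1)
\]
are integers in $[0,8W]$. For every integer $\sigma\in[-S,S]$,
\begin{equation}\label{interp}
\theta_v(\sigma)=L_v(\sigma)+\sum_{|s|<S}\omega_{v,s}(\sigma-s)^+ ,
\end{equation}
where $L_v$ is the affine function that agrees with $\theta_v$ at $-S$ and $-S+1$. By the symmetry of $V$, we have $\sum_{v\in V}(v\cdot\lambda)^2=\gamma\|\lambda\|^2$, where $\gamma=\sum_{v\in V}v_1^2$.

Introduce variables $x_{\alpha,u}$ for $1\le\alpha\le p$ and $1\le u\le P$, and variables $y_{v,s}$ for $v\in V$ and $|s|<S$. Write $\lambda_\alpha=\sum_ux_{\alpha,u}$, and take the objective function
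\[
\sum_{v,s}\omega_{v,s}(v\cdot\lambda-s)\,y_{v,s}+\sum_vL_v(v\cdot\lambda)-2W\gamma\sum_{\alpha,u}(2u-1)x_{\alpha,u}.
\]
Its cost matrix has rank at most $p$: the vector of $x_{\alpha,u}$ is the unit vector in direction $\alpha$, and the vector of $y_{v,s}$ is $\omega_{v,s}v$.

Fix $\lambda$. By (\ref{interp}), the maximum over $y$ of the first two terms is
\[
\sum_v\theta_v(v\cdot\lambda)=2W\gamma\|\lambda\|^2+\sum_v\psi_v(v\cdot\lambda).
\]
The last term is largest when $x_{\alpha,u}=1$ exactly for $u\le\lambda_\alpha$, and it then equals $-2W\gamma\|\lambda\|^2$. The quadratic terms cancel, which proves the lemma.
\end{proof}

\begin{theorem}\label{thlb}
Let $p\ge2$, $\epsilon>0$ and $C\ge0$ be constants. Under CNF-SETH, no algorithm solves all factored instances of BQP01 of rank at most $p$ with integer data in $O(n^{p-\epsilon}L^C)$ time, where $L$ is the largest bit length of an input number.
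\end{theorem}
\begin{proof}
Consider a formula with $\nu$ variables and at most $\nu^k$ clauses, where $k$ is fixed and $\nu$ is large.

{\it Shortening the clauses.} We use Schuler's branching~\cite{sch} with $w=\lceil\sqrt\nu\rceil$. While some clause has more than $w$ literals, choose $w$ of them, on distinct variables. Either replace the clause by the disjunction of these literals, or set them all to false. A sequence of branchings has at most $\nu^k$ steps of the first kind and at most $\nu/w$ of the second. We obtain $2^{O(\sqrt\nu\log\nu)}=2^{o(\nu)}$ formulas of width at most $w$, and one of them is satisfiable if and only if the original formula is. Fix one of these formulas.

{\it Encoding assignments.} Let $\pi_1<\dots<\pi_T$ be the first $T$ primes larger than $\nu$, where $T$ is least with $p\sum_t\lfloor\log_2\pi_t\rfloor\ge\nu$. Then $T=O(\nu/\log\nu)$ and $\pi_T\le\nu^2$. The product $P=\prod_t\pi_t$ satisfies
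\[
\log_2P\le\nu/p+2\log_2\nu+T=\nu/p+o(\nu).
\]
Give each variable its own triple $(\alpha,t,\beta)$ with $1\le\alpha\le p$, $1\le t\le T$ and $0\le\beta<\lfloor\log_2\pi_t\rfloor$. An integer vector $\lambda$ assigns to this variable binary digit $\beta$ of $\lambda_\alpha\bmod\pi_t$. By the Chinese remainder theorem, every truth assignment arises from some $\lambda\in\{0,\dots,P\}^p$.

For a clause $\Gamma$, let $h_\Gamma$ be the product of the distinct primes used by its variables. Then $h_\Gamma\le h$, where $h=\nu^{2w}=2^{o(\nu)}$. The truth of $\Gamma$ depends only on $\lambda\bmod h_\Gamma$. Let $F_\Gamma\subseteq\{0,\dots,h_\Gamma-1\}^p$ be the set of residue vectors that falsify it.

{\it Testing clauses by linear forms.} We use the classical inversion formula for the finite Radon transform, written with the Ramanujan sum
\[
\chi_\Gamma(s)=\prod_{\pi\mid h_\Gamma}\big(\pi\,[\pi\mid s]-1\big).
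\]
The product is over primes, and $[\cdot]$ denotes the indicator of a statement. Let $u$ be an integer vector. The sum of $\pi[\pi\mid v\cdot u]-1$ over all $v$ modulo $\pi$ equals $\pi^p(\pi-1)$ if $u\equiv0\pmod\pi$. Otherwise it equals $\pi\cdot\pi^{p-1}-\pi^p=0$. The Chinese remainder theorem now gives
\begin{equation}\label{radon}
\sum_{v\in\{1,\dots,h_\Gamma\}^p}\chi_\Gamma(v\cdot u)=[u\equiv0\bmod h_\Gamma]\prod_{\pi\mid h_\Gamma}\pi^p(\pi-1).
\end{equation}
For $v\in V=\{-h,\dots,h\}^p\setminus\{0\}$, define
\[
\psi_v(s)=-\sum_{\Gamma:\ v\in\{1,\dots,h_\Gamma\}^p}\ \sum_{z\in F_\Gamma}\chi_\Gamma(s-v\cdot z).
\]
By (\ref{radon}), the sum $\sum_v\psi_v(v\cdot\lambda)$ is zero if $\lambda$ satisfies every clause, and it is negative otherwise. Also $|\psi_v|\le W$, where $W=\nu^kh^{p+1}=2^{o(\nu)}$, and each value of $\psi_v$ can be computed in $2^{o(\nu)}$ time.

Lemma~\ref{ridge} produces, in $2^{\nu/p+o(\nu)}$ time, an instance with $m\le n\le2^{\nu/p+o(\nu)}$ and $L=O(\nu)$. Its optimal value is zero exactly when the formula is satisfiable. An algorithm as in the statement would therefore decide the original formula in time
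\[
2^{o(\nu)}\big(2^{\nu/p}+2^{(1-\epsilon/p)\nu}\big).
\]
This is $O(2^{(1-\delta)\nu})$ for $\delta=\frac12\min\{\epsilon/p,1/2\}$, which does not depend on $k$.
\end{proof}

\subsection{Additively decomposable cost matrix}\label{secadd}

Suppose that $q_{ij}=\alpha_i+\beta_j$, with the numbers $\alpha_i$ and $\beta_j$ given. The bound for this case in~\cite{psk} is $O(mn\log n)$. It can be improved whenever $m=o(n)$. For $m=n$ its exponent turns out to be optimal.

\begin{theorem}\label{thadd}
If $q_{ij}=\alpha_i+\beta_j$ for all $i$ and $j$, then BQP01 can be solved in $O((m^{4/3}n^{2/3}+n)\log m)$ time. Under CNF-SETH, such instances with integer data cannot be solved in $O(n^{2-\epsilon}L^C)$ time for any constants $\epsilon>0$ and $C$.
\end{theorem}
\begin{proof}
For the algorithm, apply Theorem~\ref{thmain} with $a_i=(\alpha_i,1)$ and $b_j=(1,\beta_j)$.

For the lower bound, take the instance constructed in the proof of Theorem~\ref{thlb} for $p=2$. Delete the variables $y_{v,s}$ with $\omega_{v,s}=0$, which do not occur in the objective function. Using Remark~\ref{split}, split every $x_{2,u}$ into $h+1$ variables, and then multiply the objective function by $h+1$. The column of $y_{v,s}$ now has the entry $(h+1)\omega_{v,s}v_1$ in every row $x_{1,u}$, and the entry $\omega_{v,s}v_2$ in all other rows. The difference of these entries is the integer
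\[
D_{v,s}=\omega_{v,s}\big((h+1)v_1-v_2\big).
\]
It is nonzero because $v\ne0$ and $|v_2|\le h$. Its absolute value is at most $D=8W(h+1)^2=2^{o(\nu)}$.

Complement $y_{v,s}$ if $D_{v,s}<0$, and then split it into $|D_{v,s}|$ variables. In every column, the two entries now differ by exactly $1$. Hence $q_{ij}=\alpha_i+\beta_j$, where $\alpha_i=1$ for the rows $x_{1,u}$ and $\alpha_i=0$ for the others. Multiplying the objective function by $D!$ makes all data integral, with $L=2^{o(\nu)}$.

These steps preserve the sign of the optimal value, and both dimensions remain at most $2^{\nu/2+o(\nu)}$. After exchanging $x$ and $y$ if $m>n$, the time estimate in the proof of Theorem~\ref{thlb} applies unchanged.
\end{proof}

\section{Conclusion}

For cost matrices of fixed rank $p$, we have lowered the complexity of BQP01 to the bound (\ref{main}). On square instances, the $O(n^{p+2})$ bound of~\cite{psk} and the $O(n^{p+1})$ bound of zonotope enumeration become $O(n^p\log n)$, and the exponent is optimal under CNF-SETH. For rank one, and for $n\ge m^{p^2}$, the complexity in the algebraic computation tree model is $\Theta(n\log m)$.

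Some questions remain open. For $p\ge2$, our lower bounds do not match (\ref{main}) when $n=m^\theta$ with $1<\theta<p^2$. We also do not know whether the logarithmic factor can be removed for square instances. Finally, the algorithm keeps all $O(m^p)$ candidates in memory, and it would be useful to achieve the same running time with nearly linear storage.

\begin{thebibliography}{99}
\bibitem{all} K. Allemand, K. Fukuda, T. M. Liebling and E. Steiner, A polynomial case of unconstrained zero-one quadratic optimization, {\it Mathematical Programming} 91 (2001) 49--52.
\bibitem{alon} N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, {\it SIAM Journal on Computing} 35 (2006) 787--803.
\bibitem{bo} M. Ben-Or, Lower bounds for algebraic computation trees, {\it Proc. 15th ACM Symposium on Theory of Computing} (1983) 80--86.
\bibitem{cz} T. M. Chan and D. W. Zheng, Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees, {\it Proc. 33rd ACM-SIAM Symposium on Discrete Algorithms} (2022) 190--210; arXiv:2111.03744.
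\bibitem{cha} B. Chazelle, Cutting hyperplanes for divide-and-conquer, {\it Discrete \& Computational Geometry} 9 (1993) 145--158.
\bibitem{das} A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More and M. Stargalla, Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes, arXiv:2608.24865 (2026).
\bibitem{dp} A. Del Pia, Factorized binary polynomial optimization, arXiv:2407.03936 (2024).
\bibitem{dj} P. Dewasurendra and S. Jayawardhana, Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants, arXiv:2608.16150 (2026).
\bibitem{fer} J.-A. Ferrez, K. Fukuda and T. M. Liebling, Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm, {\it European Journal of Operational Research} 166 (2005) 35--50.
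\bibitem{fghs} V. Froese, M. Grillo, C. Hertrich and M. Stargalla, Parameterized hardness of zonotope containment and neural network verification, arXiv:2509.22849.
\bibitem{hcr} M. Hlad\'ik, M. \v{C}ern\'y and M. Rada, A new polynomially solvable class of quadratic optimization problems with box constraints, arXiv:1911.10877 (2019).
\bibitem{after} M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668 (2026).
\bibitem{mat} J. Matou\v{s}ek, Range searching with efficient hierarchical cuttings, {\it Discrete \& Computational Geometry} 10 (1993) 157--182.
\bibitem{psk} A. P. Punnen, P. Sripratak and D. Karapetyan, The bipartite unconstrained 0-1 quadratic programming problem: polynomially solvable cases, {\it Discrete Applied Mathematics} 193 (2015) 1--10; arXiv:1212.3736.
\bibitem{sch} R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, {\it Journal of Algorithms} 54 (2005) 40--44.
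\end{thebibliography}

\end{document}
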